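# The Exact Number of Furthest-Point Iterations for Generalized Core Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized core vector machine (CVM) trains a kernel method by solving a center-constrained minimum enclosing ball (MEB) problem, with one furthest-point search per iteration. Its main guarantee is that $2/\epsilon$ iterations give a $(1+\epsilon)$-approximation. In this paper, we determine the best guarantee that such searches allow. We give an algorithm that, after $n-2$ searches, has approximation ratio $\sec^n(\pi/2n)$, and show that no deterministic algorithm does better, for any $n\ge2$. The optimal number of iterations is therefore $\pi^2/(8\epsilon)+O(1)$. If the center must be that of the MEB of the selected points, we reduce the constant from $2$ to $\pi-\pi^2/8<1.908$, and prove a lower bound of $1.875$. If the selected points must pass the CVM's own stopping test, the optimal number is $\pi/\epsilon+O(1)$. The upper bounds hold for any kernel and do not depend on the dimension or the number of patterns.**

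***Index Terms*—Approximation algorithms, core-sets, core vector machines (CVMs), kernel methods, lower bounds, minimum enclosing ball (MEB).**

## I. Introduction

Many kernel methods are trained by maximizing a concave quadratic function over the probability simplex. With $m$ patterns and $m$ large, this quadratic programming (QP) problem is too expensive to solve directly. The core vector machine (CVM) [2] treats it as a minimum enclosing ball (MEB) problem, and repeatedly adds the pattern furthest from the current center to a small working set. Tsang, Kwok, and Zurada [1] extended the approach to arbitrary kernels and linear terms through the center-constrained MEB problem. Their main result [1, Th. 1], adapted from Bădoiu and Clarkson [3], bounds the number of iterations by $2/\epsilon$.

This bound controls both the size of the selected set and the number of searches needed to find it. The size is well understood. For the ordinary MEB, $\lceil1/\epsilon\rceil$ points suffice and may be necessary [4], and related bounds hold for other QP problems [5], [6]. However, sets of the optimal size are obtained by exchanging points, so their size does not bound the number of searches. Other furthest-point methods [5], [7], [8] also take $O(1/\epsilon)$ iterations. To our knowledge, no constant below $2$ has been published for such a method.

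Fewer passes over the data are possible when a pass does more than return one furthest point. Pathak [9] obtains $(0.5+\delta)/\epsilon$ passes for any fixed $\delta>0$. For explicit $d$-dimensional data, Carmon *et al.* [10] use sampling and sketching to obtain running time $\tilde O(md+d/\epsilon+md^{2/3}\epsilon^{-1/3})$. Those methods lie outside the model studied here, which keeps the CVM's way of accessing the data.

In this paper, we show that the CVM's searches can be used more effectively by making them from suitably weighted averages of the points found so far. Table I summarizes the results. The first row is exact for every number of searches. The last row also shows that $2/\epsilon$ cannot be read as a bound on the time at which the CVM stops.

**TABLE I. Number of Furthest-Point Searches, Up to Additive Constants**

| Required output (Section II-B) | Argument of [1], [3] | New upper bound | New lower bound |
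|---|---|---|---|
| (A) approximate center | $2/\epsilon$ | $\pi^2/(8\epsilon)\approx1.234/\epsilon$ | $\pi^2/(8\epsilon)$ |
| (B) subset whose MEB has such a center | $2/\epsilon$ | $(\pi-\pi^2/8)/\epsilon\approx1.908/\epsilon$ | $1.875/\epsilon$ |
| (C) core-set | $4/\epsilon$ | $\pi/\epsilon$ | $\pi/\epsilon$ |

The closest work in method is that of Drori and Teboulle [11], who found an exactly optimal cutting-plane method for Lipschitz convex functions. Choosing the steps so that a weighted sum of valid inequalities becomes the desired bound is an idea from that line of research, in particular [12]. Our lower bounds use the resisting oracle of Nemirovsky and Yudin [13]. The contributions here are the weights, the hard point sets, and the resulting bounds.

Section II reviews the generalized CVM. Section III presents the new algorithm and its properties, and Section IV applies it to kernel methods. Section V concludes. Proofs are in the Appendix.

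## II. The Generalized CVM

### A. The Center-Constrained MEB Problem

Let $\mathcal S$ be a finite set of points $\mathbf z_i=(\varphi_i,\delta_i)$, where $\varphi_i$ is a feature vector and $\delta_i\in\mathbb R$. Centers are restricted to the form $(\mathbf c,0)$. Write
$$f_i(\mathbf c)=\|\mathbf c-\varphi_i\|^2+\delta_i^2,\qquad F(\mathbf c)=\max_{\mathbf z_i\in\mathcal S}f_i(\mathbf c),\qquad d_{ij}=\|\varphi_i-\varphi_j\|^2 .$$
For a nonempty $\mathcal Q\subseteq\mathcal S$, let $\mathbf c_{\mathcal Q}$ minimize $\max_{\mathbf z_i\in\mathcal Q}f_i$, and let $R_{\mathcal Q}^2$ be the minimum. Put $r=R_{\mathcal S}$ and assume $r>0$. The ordinary MEB problem has all $\delta_i=0$.

For a real vector $\boldsymbol\alpha$, define
$$V(\boldsymbol\alpha)=\sum_{i<j}\alpha_i\alpha_jd_{ij},\qquad D(\boldsymbol\alpha)=V(\boldsymbol\alpha)+\sum_i\alpha_i\delta_i^2 .$$
If $\sum_i\alpha_i=1$ and $\mathbf c_{\boldsymbol\alpha}=\sum_i\alpha_i\varphi_i$, expanding the squares gives
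$$\sum_i\alpha_if_i(\mathbf c)=D(\boldsymbol\alpha)+\|\mathbf c-\mathbf c_{\boldsymbol\alpha}\|^2,\tag{1}$$
$$f_j(\mathbf c_{\boldsymbol\alpha})=\sum_i\alpha_if_j(\varphi_i)-V(\boldsymbol\alpha).\tag{2}$$
On the simplex, $D$ is the dual objective of [1, eq. (17)]. By QP duality, $R_{\mathcal Q}^2$ is the maximum of $D$ over probability vectors supported on $\mathcal Q$. A maximizer satisfies $\mathbf c_{\boldsymbol\alpha}=\mathbf c_{\mathcal Q}$, and $f_i(\mathbf c_{\mathcal Q})=R_{\mathcal Q}^2$ whenever $\alpha_i>0$.

### B. The Algorithm and Its Guarantees

A *search* at $\mathbf y$ returns a point $\mathbf z_i\in\mathcal S$ with $f_i(\mathbf y)=F(\mathbf y)$. We consider algorithms that are given one point of $\mathcal S$ and learn about the others only through searches. Any subset they output consists of points they have seen.

**Algorithm 1** (generalized CVM [1]).

Step 1): Start from a nonempty $\mathcal Q\subseteq\mathcal S$.

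Step 2): Compute $\mathbf c_{\mathcal Q}$ and $R_{\mathcal Q}$, and search at $\mathbf c_{\mathcal Q}$.

Step 3): Stop if $F(\mathbf c_{\mathcal Q})\le(1+\epsilon)^2R_{\mathcal Q}^2$. Otherwise, add the point found to $\mathcal Q$ and return to Step 2).

Three outputs, of increasing strength, should be distinguished:

- **(A)** a center $\mathbf c$ with $F(\mathbf c)\le(1+\epsilon)^2r^2$;
- **(B)** a subset $\mathcal Q$ with $F(\mathbf c_{\mathcal Q})\le(1+\epsilon)^2r^2$;
- **(C)** a *core-set*, that is, a subset $\mathcal Q$ with $F(\mathbf c_{\mathcal Q})\le(1+\epsilon)^2R_{\mathcal Q}^2$.

The proof of [1, Th. 1] shows that Algorithm 1 attains (B), and hence (A), within $2/\epsilon$ iterations. The definition of a core-set in [1], and the stopping test, ask for (C). For that, the same reasoning gives $4/\epsilon+O(1)$. It takes $2/\epsilon$ iterations to guarantee $R_{\mathcal Q}\ge r/(1+\epsilon)$, and every further failed test multiplies $R_{\mathcal Q}$ by at least $1+\epsilon^2/(2+2\epsilon)$ (Lemma 2).

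## III. The Proposed Algorithm

### A. Motivating Example: A Single Search

Consider an ordinary MEB problem, and let $\varphi_2$ be furthest from $\varphi_1$. Algorithm 1 moves to their midpoint. If $\mathcal S$ is an isosceles triangle with a right angle at $\varphi_1$, the midpoint has approximation ratio $\sqrt{5/2}\approx1.581$.

This choice ignores part of what the search revealed, namely that all of $\mathcal S$ is within distance $\|\varphi_2-\varphi_1\|$ of $\varphi_1$. It is safer to stay nearer to $\varphi_1$. Indeed, the ratio of $(2\varphi_1+\varphi_2)/3$ never exceeds $8/(3\sqrt3)\approx1.540$. This is the case $n=3$ of what follows.

### B. Choosing the Search Points

Fix an integer $n\ge2$. Let $\theta=\pi/(2n)$ and
$$w_{ij}=\cos^{i+j}\theta\,\cos\big((j-i)\theta\big),\qquad \alpha_j=\sin\theta\,\cos^{j-1}\theta\,\sin(j\theta),\qquad 1\le i,j\le n.\tag{3}$$
These numbers are positive, and the $\alpha_j$'s sum to one. In the following, points are numbered in the order in which they are found, and repetitions are allowed.

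**Algorithm 2.**

Step 1): Let $\mathbf z_1$ be any point of $\mathcal S$.

Step 2): For $t=2,\ldots,n$, let $\mathbf z_t$ be the result of a search at
$$\mathbf y_t=\frac{\sum_{1\le i<j\le t}w_{ij}\varphi_i}{\sum_{1\le i<j\le t}w_{ij}}.\tag{4}$$

Step 3): Output the center $\mathbf y_n$, the set $\mathcal Q=\{\mathbf z_1,\ldots,\mathbf z_n\}$, and the dual weights $\boldsymbol\alpha$.

The center $\mathbf y_n$ is available after $n-2$ searches. The last search only supplies the radius and completes the dual certificate.

No QP subproblem is solved. Each $\mathbf y_t$ is a convex combination of earlier points, so the searches need only kernel evaluations. Counting each evaluation as one operation, the algorithm takes $O(mn^2)$ time and $O(n)$ working space.

### C. Properties

*1) Bound on the Number of Iterations:* The following is the main result.

*Theorem 1:* For every center-constrained MEB problem and every $n\ge2$, Algorithm 2 satisfies
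$$D(\boldsymbol\alpha)\le R_{\mathcal Q}^2\le r^2\le F(\mathbf y_n)\le\sec^{2n}\!\Big(\frac{\pi}{2n}\Big)D(\boldsymbol\alpha).$$
In particular, with $n=\lceil(\pi^2/8)(1+1/\epsilon)\rceil$, output (A) is obtained after fewer than $\pi^2/(8\epsilon)+1/4$ searches. One more search gives a set $\mathcal Q$ with $F(\mathbf y_n)\le(1+\epsilon)^2R_{\mathcal Q}^2$.

*2) Obtaining a Core-Set:* In general $\mathbf y_n\ne\mathbf c_{\mathcal Q}$. For (B) and (C), run Algorithm 2 and then start Algorithm 1 from the set it returns.

*Theorem 2:* For every $\epsilon>0$, this combined algorithm has the following guarantees, counting the searches of both stages.

1. With $n=\lceil\pi(4-\pi)/(8\epsilon)\rceil+1$, it tests a subset satisfying (B) within $(\pi-\pi^2/8)/\epsilon+4$ searches.
2. With $n=\lceil(\pi/2)(1+1/\epsilon)\rceil$, it stops with a core-set within $\pi/\epsilon+5$ searches.

The same numbers bound the sizes of these subsets.

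In part 1, $r$ need not be known. It suffices to return the tested subset with the smallest $F(\mathbf c_{\mathcal Q})$.

*3) Optimality:* The lower bounds apply to all deterministic algorithms, with arbitrary search points and unlimited computation. They also apply to randomized algorithms whose search points and output center lie in the affine hull of the points seen so far.

*Theorem 3:* For each such algorithm, and each statement below, there is an ordinary MEB problem, with ties in a search resolved by smallest index, on which the statement holds.

1. For a given $n\ge2$, a center $\mathbf c$ output after at most $n-2$ searches has $\sqrt{F(\mathbf c)}\ge\sec^n(\pi/2n)\,r$.
2. For a given $\epsilon\le1/27$, output (B) requires at least $15\lfloor(1/\epsilon-19)/8\rfloor-1$ searches.
3. For a given $\epsilon\le1/5$, output (C) requires more than $\pi/\epsilon-10$ searches.

Since $\sec^n(\pi/2n)>1+\pi^2/(8n)$, part 1 shows that (A) requires more than $\pi^2/(8\epsilon)-2$ searches. Every center produced by Algorithm 1 has the form $\mathbf c_{\mathcal Q}$. By part 2, that algorithm therefore needs $1.875/\epsilon-O(1)$ searches even for (A), so no sharper analysis of it could give Theorem 1.

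*4) Size of the Subset:* If searches are not counted, the size in [1, Th. 1] can be halved. The proof is that of Bădoiu and Clarkson [4], and is included only to confirm that it survives the center constraint.

*Property 1:* A subset satisfying (B) with at most $\lceil1/\epsilon\rceil$ points always exists.

## IV. Application to Kernel Methods

As shown in [1], support vector regression, the SVM for imbalanced data, and the ranking SVM, all with two-norm errors, have duals of the form
$$\max\ G(\boldsymbol\alpha)=\boldsymbol\alpha'\mathbf h-\boldsymbol\alpha'\mathbf K\boldsymbol\alpha\quad\text{subject to }\boldsymbol\alpha'\mathbf 1=1,\ \boldsymbol\alpha\ge\mathbf 0,$$
where $K_{ij}=\varphi_i'\varphi_j$ is a transformed kernel. The corresponding primal objective is $P(\mathbf c)=\|\mathbf c\|^2+\max_i(h_i-2\varphi_i'\mathbf c)$.

Setting $\delta_i^2=h_i-K_{ii}+\eta$, for a large enough $\eta$, gives $F=P+\eta$ and $D=G+\eta$. Thus Theorems 1 and 2 apply to all these methods. The iterates of Algorithm 2 do not depend on $\eta$, and its duality gap can be bounded without reference to $\eta$ or $\mathbf h$.

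*Property 2:* If $\mathbf z_1$ maximizes $h_i-K_{ii}$, and $d_{\max}$ is the largest $d_{ij}$ over $\mathcal S$, then
$$P(\mathbf y_n)-G(\boldsymbol\alpha)\le\Big(\sec^{2n}\frac{\pi}{2n}-1\Big)d_{\max}=\Big(\frac{\pi^2}{4n}+O(n^{-2})\Big)d_{\max}.$$

## V. Conclusion

The $2/\epsilon$ iteration bound of the generalized CVM can be improved with the same access to the data. The optimal constant is $\pi^2/8$ for an approximate center and $\pi$ for a core-set. For the intermediate requirement (B), it lies between $1.875$ and $1.908$, and its exact value remains open. The gains are constant factors, and Theorem 3 shows that larger worst-case gains are impossible in this model.

Algorithm 2 needs $n$ in advance, and its analysis assumes exact searches. Whether the same constants can be reached without a fixed horizon is open. The effect of the probabilistic speedup used in [1] also remains to be studied.

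## Appendix: Proofs

For $\theta=\pi/(2n)$, put
$$\tau=\tan\theta,\qquad a_j=\cos^j\theta\cos(j\theta),\qquad b_j=\cos^j\theta\sin(j\theta),\qquad\Lambda=b_n^{-2}=\sec^{2n}\theta .$$
Then $a_0=1$ and $a_n=b_0=0$. The angle subtraction formulas give
$$a_{j-1}-a_j=\tau b_j,\qquad b_j-b_{j-1}=\tau a_j.\tag{5}$$
By (3), $\alpha_j=\tau b_j$. Define $\beta_j=\tau a_j/b_n$ for $1\le j\le n$. From (5),
$$\sum_{j>i}\alpha_j=a_i,\qquad\sum_{j\le i}\beta_j=b_i/b_n.\tag{6}$$
So $\boldsymbol\alpha$ and $\boldsymbol\beta$ are probability vectors, and $\beta_n=0$. Finally, let
$$W_{ij}=\Lambda\alpha_i\alpha_j+\beta_i\beta_j=\Lambda\tau^2w_{ij},\qquad\mu_t=\sum_{i<j\le t}W_{ij}.$$

*Lemma 1:* Let $\mathbf z_1,\ldots,\mathbf z_n$ be arbitrary points, and define $\mathbf y_t$ by (4). Then $\mathbf y_n=\mathbf c_{\boldsymbol\beta}$ and
$$\Lambda D(\boldsymbol\alpha)-f_n(\mathbf y_n)=\sum_{t=2}^{n-1}\mu_t\big[f_t(\mathbf y_t)-f_{t+1}(\mathbf y_t)\big]+\sum_{j=1}^nW_{jj}\delta_j^2.\tag{7}$$

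*Proof:* By (6), both $\Lambda\alpha_i\sum_{j>i}\alpha_j$ and $\beta_i\sum_{j\le i}\beta_j$ equal $\Lambda\tau a_ib_i$. This gives the first of the identities
$$\sum_{j>i}W_{ij}=\beta_i,\qquad\sum_{i<j}W_{ij}=\Lambda\alpha_j-W_{jj},\tag{8}$$
where $i$ is fixed in the first sum and $j$ in the second. The second follows from the first, because $W$ is symmetric and its $j$th row sums to $\Lambda\alpha_j+\beta_j$. The first also shows that $\mu_n=1$ and $\mathbf y_n=\mathbf c_{\boldsymbol\beta}$.

The function $f_t-f_{t+1}$ is affine, so (4) gives
$$\mu_t\big[f_t(\mathbf y_t)-f_{t+1}(\mathbf y_t)\big]=\sum_{i<j\le t}W_{ij}\big[f_t(\varphi_i)-f_{t+1}(\varphi_i)\big].$$
Sum over $t=2,\ldots,n-1$. For each pair $i<j$ the terms telescope, and the total is
$$\sum_{i<j\le n}W_{ij}f_j(\varphi_i)-\sum_{i<j\le n}W_{ij}f_n(\varphi_i).$$
As $f_j(\varphi_i)=d_{ij}+\delta_j^2$, (8) shows that the first sum is
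$$\Lambda V(\boldsymbol\alpha)+V(\boldsymbol\beta)+\sum_j(\Lambda\alpha_j-W_{jj})\delta_j^2=\Lambda D(\boldsymbol\alpha)+V(\boldsymbol\beta)-\sum_jW_{jj}\delta_j^2 .$$
By (8) and (2), the second is $\sum_i\beta_if_n(\varphi_i)=f_n(\mathbf y_n)+V(\boldsymbol\beta)$. Subtracting proves (7). ■

*Proof of Theorem 1:* In Algorithm 2, $f_t(\mathbf y_t)=F(\mathbf y_t)\ge f_{t+1}(\mathbf y_t)$. Hence the right side of (7) is nonnegative, and $F(\mathbf y_n)=f_n(\mathbf y_n)\le\Lambda D(\boldsymbol\alpha)$. The other inequalities in the chain follow from (1) and the definitions. Moreover,
$$\cos^n\theta\ge(1-\theta^2/2)^n\ge1-\frac{\pi^2}{8n}.\tag{9}$$
For the stated $n$, this is at least $1/(1+\epsilon)$, and $n-2<\pi^2/(8\epsilon)+\pi^2/8-1<\pi^2/(8\epsilon)+1/4$. ■

The next lemma is the growth estimate used in [1] and [3].

*Lemma 2:* Suppose that $f_\ell(\mathbf c_{\mathcal Q})\ge L^2$, where $L>R_{\mathcal Q}$. Then $R_{\mathcal Q\cup\{\mathbf z_\ell\}}\ge(L^2+R_{\mathcal Q}^2)/(2L)$. The inequality is strict if $f_\ell(\mathbf c_{\mathcal Q})>L^2$.

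*Proof:* The bound increases strictly with $L$, so assume $f_\ell(\mathbf c_{\mathcal Q})=L^2$. Scale the optimal weights of $\mathcal Q$ by $1-s$, and give weight $s$ to $\mathbf z_\ell$. By (1) at $\mathbf c_{\mathcal Q}$, the new dual value is
$$(1-s)R_{\mathcal Q}^2+sL^2-s^2\|\varphi_\ell-\mathbf c_{\mathcal Q}\|^2\ge(1-s)(R_{\mathcal Q}^2+sL^2).$$
Take $s=(L^2-R_{\mathcal Q}^2)/(2L^2)$. ■

*Proof of Theorem 2:* By Theorem 1, the second stage starts with $R_{\mathcal Q}\ge r\cos^n\theta$. The subset obtained after $k$ additions has at most $n+k$ points, and is tested by search number $n+k$.

1) Let $u=1-R_{\mathcal Q}/((1+\epsilon)r)$. At all times, $u\ge\epsilon/(1+\epsilon)$. Initially, by (9) and the choice of $n$,
$$u\le\frac{\epsilon+\pi^2/(8n)}{1+\epsilon}\le\frac{4\epsilon}{(4-\pi)(1+\epsilon)}.$$
While (B) fails, a point is added. Lemma 2 with $L=(1+\epsilon)r$ shows that the new value of $u$ is at most $u-u^2/2$, so $1/u$ increases by at least $1/2$. The number $k$ of additions before (B) first holds thus satisfies
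$$\frac k2\le\frac{1+\epsilon}{\epsilon}\Big(1-\frac{4-\pi}{4}\Big).$$
Hence $k\le(\pi/2)(1+1/\epsilon)$, and $n+k<(\pi-\pi^2/8)/\epsilon+2+\pi/2$.

2) Let $\lambda=1+\epsilon$. The choice of $n$ gives
$$\sin\theta\le\theta\le\frac{\lambda-1}{\lambda}\le\frac{\lambda^2-1}{\lambda^2+1},$$
and so $\sec\theta\le(\lambda^2+1)/(2\lambda)$. By Lemma 2 with $L=\lambda R_{\mathcal Q}$, each addition multiplies $R_{\mathcal Q}$ by more than $\sec\theta$. Since $R_{\mathcal Q}\le r$, there are at most $n-1$ additions. The number of searches is at most $2n-1<\pi/\epsilon+\pi+1$. ■

For the lower bounds, all $\delta_i$'s are zero. Given $0<\rho_1\le\cdots\le\rho_T$, call affinely independent points $\varphi_1,\ldots,\varphi_T$ a *staircase* if
$$d_{ij}=\rho_i\qquad\text{for all }i<j.$$
By Schoenberg's criterion [14], prescribed numbers $d_{ij}$ are the squared distances of affinely independent points exactly when $V(\mathbf v)<0$ for every nonzero $\mathbf v$ with $\sum_iv_i=0$. For such a $\mathbf v$, let $A_i=\sum_{l\ge i}v_l$, so that $A_1=A_{T+1}=0$. Then $V(\mathbf v)=\sum_i\rho_iv_iA_{i+1}$. Using $2v_iA_{i+1}=A_i^2-A_{i+1}^2-v_i^2$, we get
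$$-2V(\mathbf v)=2\sum_{i=1}^{T-1}\rho_i(A_{i+1}^2-A_iA_{i+1})=\sum_{i=1}^T\rho_iv_i^2-\sum_{i=2}^T(\rho_i-\rho_{i-1})A_i^2.\tag{10}$$

We also need one consequence of (2). Let $\boldsymbol\gamma$ sum to one, let $i<k$, and suppose that $\gamma_l=0$ for $i<l<k$. On a staircase,
$$f_k(\mathbf c_{\boldsymbol\gamma})-f_i(\mathbf c_{\boldsymbol\gamma})=\rho_i(\gamma_i-\gamma_k)+(\rho_k-\rho_i)\sum_{l>k}\gamma_l.\tag{11}$$

*Lemma 3:* If $T\ge2$ and $0<\psi<\pi/T$, there is a staircase with $\rho_i=\sec^{2i}\psi$.

*Proof:* Put $u_i=\sqrt{\rho_i}A_{i+1}$ for $1\le i\le T-1$. These are not all zero when $\mathbf v\neq\mathbf 0$. The adjacency matrix of a path with $T-1$ vertices has largest eigenvalue $2\cos(\pi/T)$. Hence, by (10),
$$-V(\mathbf v)=\sum_{i=1}^{T-1}u_i^2-\sec\psi\sum_{i=2}^{T-1}u_{i-1}u_i\ge\Big(1-\frac{\cos(\pi/T)}{\cos\psi}\Big)\sum_iu_i^2>0.\quad■$$

*Lemma 4:* Fix a staircase and an algorithm as in Theorem 3. There is a congruent copy of the staircase in $\mathbb R^{2T}$ such that, when the algorithm is given $\varphi_1$, the following hold for all $t\le T-1$.

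1. Search number $t$ returns one of $\varphi_1,\ldots,\varphi_{t+1}$.
2. The $t$th search point is no closer to $\varphi_{t+1}$ than the affine hull of $\varphi_1,\ldots,\varphi_t$ is.

*Proof:* Place $\varphi_1$ at the origin. By Gram–Schmidt orthogonalization, $\varphi_j=\sum_{l<j}\xi_{jl}\mathbf e_l$, where the coefficients are fixed and the orthonormal vectors $\mathbf e_1,\ldots,\mathbf e_{T-1}$ may be chosen freely. All $\varphi_j$ with $j>t$ have the same distances to $\varphi_1,\ldots,\varphi_t$. They therefore have the same norm and the same first $t-1$ coefficients. In particular, they are equidistant from any $\mathbf y$ orthogonal to $\mathbf e_t,\ldots,\mathbf e_{T-1}$.

If the $t$th search point is such a $\mathbf y$, the tie rule gives claim 1. Also $\|\mathbf y-\varphi_{t+1}\|\ge|\xi_{t+1,t}|$, which is claim 2.

For an algorithm that searches in the affine hull of the points seen, this orthogonality holds by induction. For a deterministic algorithm, choose $\mathbf e_t$ after the $t$th search point is announced. Take it orthogonal to $\mathbf e_1,\ldots,\mathbf e_{t-1}$ and to the first $t$ search points, which is possible in $\mathbb R^{2T}$. The answer to search $t$ is then determined, and later choices do not change it. ■

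*Proof of Theorem 3:*

1) Use Lemma 3 with $T=n$ and $\psi=\theta=\pi/(2n)$, so that $\rho_{i+1}-\rho_i=\tau^2\rho_i$. By (11), (6), and (5),
$$f_{i+1}(\mathbf c_{\boldsymbol\alpha})-f_i(\mathbf c_{\boldsymbol\alpha})=\rho_i\big[\tau(b_i-b_{i+1})+\tau^2a_{i+1}\big]=0 .$$
All points are thus equidistant from $\mathbf c_{\boldsymbol\alpha}$, and (1) gives $r^2=D(\boldsymbol\alpha)$. In the same way,
$$f_{i+1}(\mathbf c_{\boldsymbol\beta})-f_i(\mathbf c_{\boldsymbol\beta})=\rho_i\Big[\frac{\tau(a_i-a_{i+1})}{b_n}+\tau^2\Big(1-\frac{b_{i+1}}{b_n}\Big)\Big]=\rho_{i+1}-\rho_i .$$
So $\|\varphi_n-\varphi_i\|^2-\|\mathbf c_{\boldsymbol\beta}-\varphi_i\|^2$ is the same for all $i<n$. This means that $\varphi_n-\mathbf c_{\boldsymbol\beta}$ is orthogonal to the affine hull of $\varphi_1,\ldots,\varphi_{n-1}$. That hull contains $\mathbf c_{\boldsymbol\beta}$, since $\beta_n=0$. Its squared distance from $\varphi_n$ is therefore $f_n(\mathbf c_{\boldsymbol\beta})$.

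Now apply Lemma 1 to the staircase in its given order. The affine function $f_t-f_{t+1}$ vanishes at $\varphi_1,\ldots,\varphi_{t-1}$, and hence at $\mathbf y_t$. The right side of (7) is thus zero, and $f_n(\mathbf c_{\boldsymbol\beta})=\Lambda r^2$.

Finally, pad the algorithm's run to $n-2$ searches, and regard its output $\mathbf c$ as search point number $n-1$. Claim 2 of Lemma 4 gives $F(\mathbf c)\ge\Lambda r^2$.

For parts 2 and 3, Lemma 4 shows that $\varphi_T$ cannot be seen in fewer than $T-1$ searches. It is enough to show that every $\mathcal Q$ omitting $\varphi_T$ fails the requirement. Let $\boldsymbol\gamma$ be the optimal weights of such a $\mathcal Q$, so that $R_{\mathcal Q}^2=V(\boldsymbol\gamma)$.

2) Let $k=\lfloor(1/\epsilon-19)/8\rfloor\ge1$ and $T=15k$. Divide the indices into consecutive blocks of sizes $k,2k,4k,8k$. On the block of size $N$, set $\rho_i=1+1/k-1/N$.

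To see that this staircase exists, let $\mathbf v\ne\mathbf 0$ sum to zero. Let $X,Y,Z$ be its sums over the last three blocks, the last two blocks, and the last block. By (10),
$$-2V(\mathbf v)=\sum_i\rho_iv_i^2-\frac{X^2}{2k}-\frac{Y^2}{4k}-\frac{Z^2}{8k}.$$
The Cauchy–Schwarz inequality on each block gives
$$\sum_iv_i^2\ge\frac{X^2}{k}+\frac{(X-Y)^2}{2k}+\frac{(Y-Z)^2}{4k}+\frac{Z^2}{8k}.$$
Consequently,
$$-2V(\mathbf v)\ge\sum_i(\rho_i-1)v_i^2+\frac{(2X-Y)^2+(Y-Z)^2}{4k}.$$
This is positive unless $\mathbf v$ is supported on the first block. In that case $-2V(\mathbf v)=\sum_iv_i^2>0$.

Let $i$ be the first index in the support of $\boldsymbol\gamma$. Suppose that its block has size $N$ and carries total weight $M$. By (11), the positive weights within a block are equal, so $\gamma_i\ge M/N$. On later blocks, $\rho_l-\rho_i\ge1/(2N)$. From (2) and $f_i(\mathbf c_{\mathcal Q})=V(\boldsymbol\gamma)$, we have $2V(\boldsymbol\gamma)=\rho_i(1-\gamma_i)$. Using (2) again,
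$$2f_T(\mathbf c_{\mathcal Q})=\rho_i+\rho_i\gamma_i+2\sum_l\gamma_l(\rho_l-\rho_i)\ge\rho_i+\frac MN+\frac{1-M}{N}=1+\frac1k .$$

To bound $r$, take uniform weights on the last block. Their value $V_0$ of $V$ satisfies
$$2V_0=\Big(1+\frac7{8k}\Big)\Big(1-\frac1{8k}\Big)=1+\frac3{4k}-\frac7{64k^2}.$$
By (2), the squared distance from their centroid is $V_0$ for points of the last block, and at most $1+3/(4k)-V_0$ for the others. So $2r^2\le1+3/(4k)+7/(64k^2)$. It follows that
$$\frac{F(\mathbf c_{\mathcal Q})}{r^2}-1\ge\frac{16k-7}{64k^2+48k+7}>\frac1{4k+37/4}\ge2\epsilon+\epsilon^2 .$$
The last step uses $4k+37/4\le1/(2\epsilon)-1/4\le1/(2\epsilon+\epsilon^2)$. Thus $\mathcal Q$ fails (B).

3) Use Lemma 3 with $1/\psi=1/\epsilon-5/2$ and $T=\lceil\pi/\psi\rceil-1$. Then $T-1\ge\pi/\psi-2>\pi/\epsilon-10$.

List the positive entries of $\boldsymbol\gamma$ in index order as $p_1,\ldots,p_s$. Their points are equidistant from $\mathbf c_{\mathcal Q}$, so (11) gives
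$$p_k-p_{k-1}\ge\tan^2\psi\sum_{l>k}p_l\ge0,\qquad 2\le k\le s.$$
In particular, $p_s$ is the largest weight. Since $p_k^2-p_{k-1}^2\ge2p_{k-1}(p_k-p_{k-1})$,
$$\begin{aligned}p_s^2&\ge2\tan^2\psi\sum_{k=2}^sp_{k-1}\sum_{l>k}p_l\\&=\tan^2\psi\Big(1-\sum_{k=1}^sp_k^2-2\sum_{k=2}^sp_{k-1}p_k\Big)\ge(1-3p_s)\tan^2\psi .\end{aligned}$$
Put $q=\epsilon+\epsilon^2/2\le1/4$. If $p_s\le q$, then $q^2\ge(1-3q)\tan^2\psi\ge(1-2q)^2\tan^2\psi$. This would give
$$\cot\psi\ge\frac1q-2\ge\frac1\epsilon-\frac52=\frac1\psi,$$
which is false. Hence $p_s>q$.

Let $j$ be the last index in the support of $\boldsymbol\gamma$. Then $R_{\mathcal Q}^2=V(\boldsymbol\gamma)\le\rho_j/2$. Applying (11) to $j$ and $T$,
$$f_T(\mathbf c_{\mathcal Q})-R_{\mathcal Q}^2=\rho_jp_s>\rho_jq\ge(2\epsilon+\epsilon^2)R_{\mathcal Q}^2 .$$
Thus $\mathcal Q$ fails (C). ■

*Proof of Property 1* (following [4]): Let $k=\lceil1/\epsilon\rceil$, and let $\mathcal Q$ maximize $R_{\mathcal Q}$ among subsets of at most $k$ points. Form $\mathcal P$ by adding a point furthest from $\mathbf c_{\mathcal Q}$. We claim that $R_{\mathcal Q}^2\ge(1-k^{-2})R_{\mathcal P}^2$.

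By (1) and Carathéodory's theorem, $\mathcal P$ has optimal weights $\boldsymbol\gamma$ supported on affinely independent $\varphi_j$'s. If there are at most $k$ of them, the claim is immediate. Otherwise they span a $k$-simplex. Let $\mathbf g_j$ be the gradients of its barycentric coordinates. Then
$$k=\sum_j(1-\gamma_j)=\sum_j\mathbf g_j'(\varphi_j-\mathbf c_{\mathcal P})\le R_{\mathcal P}\sum_j\|\mathbf g_j\|.$$
The distance from $\mathbf c_{\mathcal P}$ to the boundary of the simplex is therefore $\min_j\gamma_j/\|\mathbf g_j\|\le R_{\mathcal P}/k$. A nearest boundary point is a convex combination of at most $k$ vertices. Applying (1) to its weights, with $\mathbf c=\mathbf c_{\mathcal P}$, proves the claim.

By (1) for the optimal weights of $\mathcal Q$, we have $\|\mathbf c_{\mathcal P}-\mathbf c_{\mathcal Q}\|^2\le R_{\mathcal P}^2-R_{\mathcal Q}^2\le R_{\mathcal P}^2/k^2$. The triangle inequality now gives $\sqrt{F(\mathbf c_{\mathcal Q})}\le(1+1/k)R_{\mathcal P}\le(1+\epsilon)r$. ■

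*Proof of Property 2:* Summing the second identity in (8) over $j$ gives $\sum_jW_{jj}=\Lambda-1$. Hence, by (7),
$$P(\mathbf y_n)-G(\boldsymbol\alpha)=F(\mathbf y_n)-D(\boldsymbol\alpha)\le\sum_jW_{jj}\big(D(\boldsymbol\alpha)-\delta_j^2\big).$$
For $j\ge2$, we have $D(\boldsymbol\alpha)\le F(\mathbf y_j)=f_j(\mathbf y_j)\le d_{\max}+\delta_j^2$. Since $\delta_1^2$ is the largest offset, also $D(\boldsymbol\alpha)\le d_{\max}+\delta_1^2$. The sum is thus at most $(\Lambda-1)d_{\max}$. ■

## References

[1] I. W. Tsang, J. T. Kwok, and J. M. Zurada, "Generalized core vector machines," *IEEE Trans. Neural Netw.*, vol. 17, no. 5, pp. 1126–1140, 2006.

[2] I. W. Tsang, J. T. Kwok, and P.-M. Cheung, "Core vector machines: Fast SVM training on very large data sets," *J. Mach. Learn. Res.*, vol. 6, pp. 363–392, 2005.

[3] M. Bădoiu and K. L. Clarkson, "Smaller core-sets for balls," in *Proc. 14th ACM-SIAM Symp. Discrete Algorithms*, 2003, pp. 801–802.

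[4] M. Bădoiu and K. L. Clarkson, "Optimal core-sets for balls," *Comput. Geom.*, vol. 40, no. 1, pp. 14–22, 2008.

[5] K. L. Clarkson, "Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm," *ACM Trans. Algorithms*, vol. 6, no. 4, 2010.

[6] B. Gärtner and M. Jaggi, "Coresets for polytope distance," in *Proc. 25th Symp. Comput. Geom.*, 2009.

[7] R. Panigrahy, "Minimum enclosing polytope in high dimensions," arXiv:cs/0407020, 2004.

[8] E. A. Yıldırım, "Two algorithms for the minimum enclosing ball problem," *SIAM J. Optim.*, vol. 19, no. 3, pp. 1368–1391, 2008.

[9] V. Pathak, "Streaming and dynamic algorithms for minimum enclosing balls in high dimensions," Master's thesis, Univ. Waterloo, 2011.

[10] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions," arXiv:2311.10886, 2023.

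[11] Y. Drori and M. Teboulle, "An optimal variant of Kelley's cutting-plane method," *Math. Program.*, vol. 160, pp. 321–351, 2016.

[12] Y. Drori and A. B. Taylor, "Efficient first-order methods for convex minimization: A constructive approach," *Math. Program.*, vol. 184, pp. 183–220, 2020.

[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[14] I. J. Schoenberg, "Remarks to Maurice Fréchet's article 'Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert'," *Ann. Math.*, vol. 36, no. 3, pp. 724–732, 1935.
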